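# Conservative Return Quantiles at the Price of the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline distributional reinforcement learning (RL) seeks to certify, from logged data, lower bounds on the quantiles of a policy's return. Existing rates that are uniform in the quantile level require the return or the rewards to have a density. We remove this requirement for mixing Markov decision processes (MDPs) with a long horizon and nondegenerate return variance. Let $H$ be the horizon, $m$ the mixing time, and $n$ the number of samples per state-action pair. There is an $\eta$, exponentially small in $H$, with the following property. For arbitrary bounded rewards and every $n\le e^{1/\eta}$, the empirical distributional Bellman operator recovers all quantiles at levels in $[\eta,1-\eta]$ to within $\tilde O(H\sqrt{m/n})$. This rate is minimax optimal, and it equals the rate for the expected return. For finitely many reward values, we also bound the error at every level. Consequently, the quantile penalty of CODAC learns a near-optimal stationary policy for every monotone, translation-equivariant risk measure. For larger $n$, our rate is $n^{-(1-\eta)/2}$. We prove that removing this loss would imply that all Bernoulli convolutions with parameter near one are absolutely continuous.

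## 1 Introduction

A policy learned from logged data should come with a guarantee on its bad outcomes. Distributional RL [2, 3] estimates the whole law of the return, and so offers a route to such a guarantee. Ma, Jayaraman and Bastani [1] proposed the CODAC algorithm, which lowers the estimated quantiles by a penalty at each Bellman update. Their aim is a single estimate that is conservative and tight at every quantile level, and hence for every risk objective.

Their analysis assumes that the return has a smooth distribution function with derivative at least $\zeta$, and gives an error of order $(H/\zeta)\sqrt{|\mathcal S|/n}$. The assumption is severe. With discrete rewards, the return may have no density. When a density exists in the MDPs we study, $\zeta$ is exponentially small in $H$, so the bound needs exponentially many samples. It has therefore been unclear whether the goal of [1] is attainable at a reasonable cost.

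We show that it is, provided the policy mixes and the horizon is long. Our main theorem gives error $\tilde O(H\sqrt{m/n})$ simultaneously at all levels down to $e^{-\Omega(H)}$. The leading constant is absolute, the number of states enters only through a logarithm, and the reward laws are arbitrary. In particular, quantiles at levels far below $1/n$ are no harder to estimate than the mean. When the rewards take finitely many values, we cover all remaining levels. We complement both results with lower bounds.

The difficulty is to turn an error in probabilities into an error in quantiles. This requires a lower bound on the mass of arbitrarily short intervals, for a law that may be singular. We obtain one in three steps. A saddle-point estimate treats intervals down to length $e^{-\Omega(H)}$. We then construct a subsolution of the Bellman equation for densities, which carries the estimate to all smaller lengths. Finally, a stopping-time argument transfers it to the extreme tails.

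**Related work.** For the plug-in estimator, Zhang et al. [4] prove $p$-Wasserstein rates of order $n^{-1/(2p)}$, which give no uniform control of quantiles. Rowland et al. [5] obtain the minimax rate $\sqrt{H^3/n}$ in $W_1$ for general MDPs. For expected returns in mixing MDPs, the minimax rate is $H\sqrt{m/n}$ [6]. Without mixing, the sample cost of conditional value-at-risk (CVaR) grows as the level decreases [7]. Iwaki and Osogami [8] make the CODAC penalty depend on the level.

The closest results concern the quantile-projected fixed point. Cheng, Peng and Zhang [9] prove a $W_\infty$ bound that grows with the number of quantiles. Cheng and Zhang [10] remove this growth when all reward densities are bounded away from zero, with an instance-dependent constant. For reward densities that vanish at their endpoints, they show that a root-$n$ rate uniform in the resolution survives in $W_2$ but can fail in $W_p$ for $p>2$. These results hold at every discount factor and need no mixing. However, they require continuous reward densities, so they exclude deterministic rewards, and they do not identify the dependence on $H$. We follow [1] in combining a one-step bound with contraction, and [10] in measuring transition errors multiplicatively.

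Our saddle-point estimates adapt classical methods for independent sums and Markov chains [11, 12, 13]. Normal approximations to returns appear in [14, 15], and our variance calculation follows the total-variance argument of [16]. None of these controls arbitrarily short intervals. For one state and two reward values, the return is a Bernoulli convolution [17]. Upper bounds on its interval masses as $\gamma\to1$ are given in [18], and its local dimensions are studied in [19]. We need lower bounds that hold for Markov chains and extend into the tails.

## 2 Background

**Offline RL.** Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, discount factor $\gamma$, and horizon $H=1/(1-\gamma)$. At a pair $x=(s,a)$, the reward $r\in[0,1]$ and next state $s'$ have joint law $P(\cdot\mid x)$. A stationary policy $\pi$ draws $a'\sim\pi(\cdot\mid s')$, which gives the next pair $x'=(s',a')$. We fix a set $\mathcal X$ of pairs that is closed under these dynamics, such as the pairs reachable from an initial pair.

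The dataset contains $n(x)$ independent samples from $P(\cdot\mid x)$ for each pair $x$, and $\hat P(\cdot\mid x)$ is their empirical law. A pair with no data is treated as absorbing with zero reward. We write $n=\min_{x\in\mathcal X}n(x)$.

**Distributional RL.** The return $Z(x)=\sum_{t\ge0}\gamma^tr_t\in[0,H]$ has mean $V(x)$, distribution function $F_x$, and quantile function $F_x^{-1}(\tau)=\inf\{z:F_x(z)\ge\tau\}$ for $\tau\in(0,1]$. The distance $W_\infty$ between two laws is the supremum distance between their quantile functions. For a kernel $Q$, the distributional Bellman operator is
$$(\mathcal T_QF)_x(z)=\mathbb E\,F_{x'}\big((z-r)/\gamma\big),\qquad (r,s')\sim Q(\cdot\mid x),\quad a'\sim\pi(\cdot\mid s').$$
We apply it to laws and to distribution functions interchangeably. It is a $\gamma$-contraction in $\max_xW_\infty$ [2], and we denote its fixed point by $Z_Q$. Thus $Z=Z_P$. We write $\hat{\mathcal T}=\mathcal T_{\hat P}$, and $\hat Z=Z_{\hat P}$ with distribution functions $\hat F_x$.

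**Conservative evaluation.** Given penalties $c(x)\ge0$, *conservative distribution evaluation* (CDE) applies $\hat{\mathcal T}$ and then subtracts $c(x)$ from every quantile at $x$ [1, Lemma 3.4]. This operator is also a contraction. We denote its fixed point by $\tilde Z$, with distribution functions $\tilde F_x$.

## 3 Offline distributional policy evaluation without densities

We make three assumptions. None concerns the smoothness of the rewards or the return.

**Assumption 3.1.** There is an integer $m\ge1$ such that the laws of $x_m$ from any two initial pairs in $\mathcal X$ are within total variation $1/4$.

**Assumption 3.2.** There is $v\in(0,1]$ such that $\operatorname{Var}Z(x)\ge vH$ for all $x\in\mathcal X$.

For a fixed mixing chain, $\operatorname{Var}Z(x)/H$ tends, as $\gamma\to1$, to half the asymptotic variance of the undiscounted reward sums. So Assumption 3.2 is the usual nondegeneracy condition of the central limit theorem.

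Throughout, $C$ denotes an absolute constant that may change between occurrences. The proofs fix two numbers $K\ge1$ and $H_0$, both bounded by a polynomial in $m$ and $1/v$. We set
$$\eta=e^{-H/K}.$$

**Assumption 3.3.** $H\ge H_0$.

Our main theorem bounds the error of the empirical fixed point.

**Theorem 3.4.** *Let the reward laws be arbitrary, let $\delta\in(0,1)$, and put $L=\log(8|\mathcal X|nH/\delta)$. With probability at least $1-\delta$,*
$$\max_{x\in\mathcal X}\ \sup_{\tau\in[\eta,1-\eta]}\big|\hat F_x^{-1}(\tau)-F_x^{-1}(\tau)\big|\le CH\Big(\frac{mL}{n}\Big)^{(1-\eta)/2}.$$

The proof is in Appendix A.4. For $n\le e^{1/\eta}$, a range that is doubly exponential in $H$, the bound is at most $CH\sqrt{mL/n}$. By comparison, under our assumptions any density lower bound satisfies $\zeta\le\eta$ (Appendix A.3).

A constant penalty $c$ lowers every quantile of $\hat Z$ by $Hc$, which gives the following.

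**Corollary 3.5.** *Run CDE with the constant penalty $c=C(mL/n)^{(1-\eta)/2}$. With probability at least $1-\delta$, for all $x\in\mathcal X$ and $\tau\in[\eta,1-\eta]$,*
$$F_x^{-1}(\tau)-2Hc\le\tilde F_x^{-1}(\tau)\le F_x^{-1}(\tau).$$

Next, we treat all levels. The key fact is that reweighting one transition acts like a horizontal shift, whose size does not grow with the horizon. Say that $Q$ is *$\epsilon$-close to $P$ at $x$* if $(1-\epsilon)P(\cdot\mid x)\le Q(\cdot\mid x)\le(1+\epsilon)P(\cdot\mid x)$ as measures.

**Lemma 3.6.** *If $Q$ is $\epsilon$-close to $P$ at $x$ and $K\epsilon^{1-\eta}\le1$, then $W_\infty\big((\mathcal T_QZ)(x),Z(x)\big)\le K\epsilon^{1-\eta}$.*

**Theorem 3.7.**

*(a) If $Q$ is $\epsilon$-close to $P$ at every $x\in\mathcal X$, then $\max_xW_\infty(Z_Q(x),Z(x))\le KH\epsilon^{1-\eta}$.*

*(b) Suppose each $P(\cdot\mid x)$ has finite support, with all nonzero probabilities at least $p$. Put*
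$$\epsilon(x)=\sqrt{\frac{3\log(2|\mathcal S||\mathcal A|/(p\delta))}{p\,n(x)}}.$$
*Let $c(x)=K\epsilon(x)^{1-\eta}$ if this is at most $1$, and $c(x)=H$ otherwise. On an event of probability at least $1-\delta$ that does not depend on $\pi$, for all $x\in\mathcal X$ and all $\tau\in(0,1]$,*
$$F_x^{-1}(\tau)-2H\max_{y\in\mathcal X}c(y)\le\tilde F_x^{-1}(\tau)\le F_x^{-1}(\tau).$$

Both results are proved in Appendix A.5. Part (b) is the guarantee sought in [1, Theorem 3.6], for the same operator and with no density assumption. Part (a) allows arbitrary reward laws, so it also applies when those laws are known and only the transitions are estimated.

## 4 Conservative offline policy learning

Call $\varrho$ a *risk measure* if it depends only on the law, is monotone in stochastic order, and satisfies $\varrho(Z+u)=\varrho(Z)+u$ for constants $u$. Examples are value-at-risk and CVaR at any level, entropic risk, and all distorted expectations.

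Fix an initial pair $x_0$. Let $\Pi$ be a class of stationary policies, each satisfying Assumptions 3.1–3.3 on its reachable set $\mathcal X^\pi$ with common $m$ and $v$.

**Corollary 4.1.** *In the setting of Theorem 3.7(b), the following holds with probability at least $1-\delta$ for all risk measures $\varrho$ at once. If $\hat\pi$ maximizes $\varrho(\tilde Z^\pi(x_0))$ over $\Pi$, then for every $\pi\in\Pi$,*
$$\varrho(Z^{\hat\pi}(x_0))\ge\varrho(Z^\pi(x_0))-2H\max_{y\in\mathcal X^\pi}c(y).$$

Indeed, $\varrho(Z^{\hat\pi})\ge\varrho(\tilde Z^{\hat\pi})\ge\varrho(\tilde Z^\pi)$, and Theorem 3.7(b) bounds the last term from below. Only the pairs reachable by the comparator need to be covered, and the bound does not depend on $\varrho$. For arbitrary rewards, Corollary 3.5 and a union bound give the analogous statement for a finite class $\Pi$ and any objective that averages quantiles at levels in $[\eta,1-\eta]$.

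## 5 Lower bounds

Our first result shows that the rates and the range of levels above are nearly optimal.

**Theorem 5.1.** *There is an absolute $v>0$ for which the following holds. In each case there are two one-action MDPs satisfying Assumptions 3.1 and 3.2. On one of them, any estimator using $n$ samples per state has at least the stated error with probability at least $1/4$.*

*(a) If $m\ge2$, $H\ge H_0$ and $m\le n\le e^{1/\eta}$, the largest error over $\tau\in[\eta,1-\eta]$ is at least $H\sqrt{m/n}/C$.*

*(b) If $p\le1/5$ and $np\ge1$, the largest error over all $\tau$ is at least $H/(C\sqrt{np}\log(1/p))$. Here $m=1$, and all nonzero probabilities are at least $p$.*

*(c) With no lower bound on nonzero probabilities, the error at $\tau=(2n)^{-\lceil2H\rceil}$ is at least $H/6$. Here $m=1$.*

The proof is in Appendix A.6. Part (a) matches Theorem 3.4 up to $\sqrt L$. Part (b) matches Theorem 3.7(b) in $H$, $n$ and $p$, up to logarithms, for $n\le e^{1/\eta}$. Part (c) shows that Theorem 3.4 must exclude exponentially extreme levels.

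None of the three assumptions can be dropped. In each of the following examples, the median jumps as $q$ crosses $1/2$:

- Without mixing, let the process enter a high-reward absorbing state with probability $q$ and a low-reward one otherwise.
- Without the variance bound, let it collect one Bernoulli$(q)$ reward and then stop.
- Without a long horizon, take independent Bernoulli$(q)$ rewards and $\gamma<1/2$. The return then avoids the interval $(\gamma H,1)$.

Finally, we explain the exponent $1-\eta$. Let $\nu_\gamma$ be the law of the return when the rewards are independent fair bits.

**Theorem 5.2.** *Fix $\gamma\in(1/2,1)$ and consider one state with Bernoulli$(q)$ rewards. Suppose there are a constant $A$ and an estimator with the following property. For infinitely many $n$ and all $q\in[1/4,3/4]$, with probability at least $3/4$, its error is at most $A/\sqrt n$ at all levels $\tau\in[1/4,3/4]$. Then $\nu_\gamma$ is absolutely continuous.*

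The proof is in Appendix A.7. Erdős [17] showed that $\nu_\gamma$ is singular for $\gamma=(\sqrt5-1)/2$, so exact root-$n$ estimation is impossible there. Replacing $1-\eta$ by $1$ in Theorem 3.7 would prove that $\nu_\gamma$ is absolutely continuous for all $\gamma$ near $1$. This is a long-standing conjecture (see [18]), and to our knowledge it remains open.

## 6 Conclusion

In mixing MDPs with a long horizon, all but exponentially extreme return quantiles can be estimated at the minimax rate for the mean, whatever the reward laws. With finitely many reward values, the CODAC penalty gives tight conservative estimates at every level.

Our results have limitations. They concern stationary policies and exclude episodic tasks. The threshold $H_0$ and the constant $K$ are not optimized, and the penalties require bounds on $m$, $v$ and, for Theorem 3.7(b), $p$. Corollary 4.1 is a statistical guarantee and does not address the cost of maximizing over $\Pi$.

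## A Proofs

We write $K'$ for a quantity bounded by a polynomial in $m$ and $1/v$, which may change between occurrences. We enlarge $H_0$ finitely many times. Each requirement has the form $H\ge K'$ or $K'H^Ce^{-H/K'}\le1$, so a polynomial $H_0$ suffices. In particular, $\gamma^{2m}\ge1/2$.

Let $S_j=\sum_{t<j}\gamma^tr_t$ and $M_x(w)=\mathbb Ee^{wZ(x)}$ for complex $w$. For $x,x'\in\mathcal X$ and $r\in[0,1]$, put
$$N(w)=e^{wr}M_{x'}(\gamma w),\qquad D=r+\gamma V(x')-V(x).$$

### A.1 The transform of the return

**Lemma A.1.** *For $|w|<w_0:=1/(144m)$, we have $M_x(w)\ne0$ and*
$$|M_{x'}(w)/M_x(w)-1|\le32m|w|,\qquad|N(w)/M_x(w)-1|\le96m|w|.$$

*Proof.* We first prove nonvanishing and the first bound for $M^j_x(w)=\mathbb E_xe^{wS_{jm}}$, by induction on $j$. The case $j=0$ is trivial. Fix $x$, and put $g(y)=M^j_y(\gamma^mw)/M^j_x(\gamma^mw)$. By induction, $|g-1|\le32m|w|\le1$. Let
$$a_y=M^{j+1}_y(w)/M^j_x(\gamma^mw)=\mathbb E_y[e^{wS_m}g(x_m)].$$
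Since $|e^{wS_m}-1|\le2m|w|$, we have $|a_y-\mathbb E_yg(x_m)|\le4m|w|$. Hence $|a_y-1|\le36m|w|\le1/4$. Assumption 3.1 gives $|\mathbb E_yg(x_m)-\mathbb E_xg(x_m)|\le16m|w|$. Therefore $|a_y-a_x|\le24m|w|$, and $|a_y/a_x-1|\le32m|w|$. This completes the induction.

As $j\to\infty$, $M^j_x\to M_x$ locally uniformly, and $M_x(0)=1$. Hurwitz's theorem shows that $M_x$ has no zeros in the disc, and the bound passes to the limit.

Next, $N(w)/M_x(\gamma w)$ is within $36m|w|\le1/4$ of $1$. So is its average over a transition from $x$, which is $M_x(w)/M_x(\gamma w)$. Dividing gives the second bound. ∎

Differentiating at zero gives
$$|V(x')-V(x)|\le32m,\qquad|D|\le96m.$$
Let $\Lambda_x=\log M_x$, with $\Lambda_x(0)=0$. Since $\operatorname{Re}\Lambda_x\le Hw_0$, the Borel–Carathéodory and Cauchy inequalities give
$$|\Lambda_x''|\le CmH,\qquad|\Lambda_x'''|\le Cm^2H\qquad\text{for }|w|\le w_0/2.$$
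Cauchy's inequality, applied to $\log(M_{x'}/M_x)$ and to $N/M_x$, also gives $|\Lambda_{x'}''(0)-\Lambda_x''(0)|\le Cm^2$ and $|N/M_x-1-Dw|\le Cm^2|w|^2$ on that disc.

Let $\sigma^2=\min_x\operatorname{Var}Z(x)$, so that $vH\le\sigma^2\le CmH$. Fix $\xi_0=v/(Cm^2)$, with this $C\ge600$ large enough that for $|w|\le2\xi_0$,
$$|\Lambda_x''(w)-\sigma^2|\le\sigma^2/2,\qquad|N(w)/M_x(w)-1|\le\min\{C(1+|D|)|w|,\ 1/m\}.\tag{1}$$
Define
$$\kappa=v\xi_0^2/16,\qquad b=v\xi_0/26,\qquad\beta=e^{-\kappa H/5},\qquad\eta_0=e^{-\kappa H/6}.$$

**Lemma A.2.** *Let $\theta,\xi$ be real with $|\theta|\le\xi_0$. Then $|M_x(\theta+i\xi)|/M_x(\theta)$ is at most $e^{-\sigma^2\xi^2/4}$ if $|\xi|\le\xi_0$, and at most $\beta^5$ if $|\xi|\ge\xi_0/2$.*

*Proof.* The first bound follows from Taylor's formula and (1). It implies the second when $\xi_0/2\le|\xi|\le\xi_0$. For larger $|\xi|$, choose $j$ with $\gamma^j|\xi|\in[\xi_0/2,\xi_0]$. With $w=\theta+i\xi$,
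$$|M_x(w)|\le\mathbb E_x\big[e^{\theta S_j}|M_{x_j}(\gamma^jw)|\big]\le\beta^5\,\mathbb E_x\big[e^{\theta S_j}M_{x_j}(\gamma^j\theta)\big]=\beta^5M_x(\theta).\qquad∎$$

The following function will play the role of a density:
$$\psi_x(z)=\min_{|\theta|\le\xi_0}\varphi_x(\theta,z),\qquad\varphi_x(\theta,z)=\sigma^{-1}e^{\Lambda_x(\theta)-\theta z}.$$
It has four properties.

- **(P1)** $\log\psi_x$ is concave, $\xi_0$-Lipschitz, and largest at $V(x)$. By Chernoff's bound, $\sigma\psi_x(z)$ is at least $\mathbb P(Z(x)\le z)$ if $z\le V(x)$, and at least $\mathbb P(Z(x)\ge z)$ if $z\ge V(x)$.
- **(P2)** $\psi_{x'}((z-r)/\gamma)\le(1+1/m)\psi_x(z)$. This follows from (1), since $\varphi_{x'}(\gamma\theta,(z-r)/\gamma)=\sigma^{-1}N(\theta)e^{-\theta z}$.
- **(P3)** If $|z-V(x)|\le2bH$, the minimizer solves $\Lambda_x'(\theta)=z$ and satisfies $|\theta|\ge2|z-V(x)|/(3\sigma^2)$. Moreover, $\sigma\psi_x(z)\ge e^{-(z-V(x))^2/\sigma^2}\ge\beta^{1/2}$.
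- **(P4)** If $|z-V(x)|\ge bH$, then $\sigma\psi_x(z)\le e^{-b^2H^2/(3\sigma^2)}\le e^{-\kappa_1H}$, where we fix $\kappa_1=b^2/(Cm)$.

The last two follow from $\sigma^2/2\le\Lambda_x''\le3\sigma^2/2$ on $[-\xi_0,\xi_0]$. We call $\{z:|z-V(x)|\le bH\}$ the *window* of $x$.

### A.2 Estimates at moderate scales

Let $U$ be independent of the process, with density $(1-|y|)_+$. Its transform is $u(w)=(\sinh(w/2)/(w/2))^2$. For $|\operatorname{Re}w|\le1$, we have $|u(w)|\le C/(1+|w|^2)$ and $|u'(w)|\le C$. Let $f_x^\rho$ be the density of $Z(x)+\rho U$. Fourier inversion gives
$$f^\rho_x(z)=\frac1{2\pi}\int M_x(w)\,u(\rho w)\,e^{-wz}\,d\xi,\qquad w=\theta+i\xi.\tag{2}$$
For $|\theta|\le\xi_0$ and $\rho\le m$, Lemma A.2 shows that the range $|\xi|>\xi_0$ contributes at most
$$C\beta^5\rho^{-1}\sigma\,\varphi_x(\theta,z).\tag{3}$$

**Lemma A.3.**

*(a) If $|z-V(x)|\le2bH$ and $\beta\le\rho\le m$, then $f_x^\rho(z)\ge\psi_x(z)/C$.*

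*(b) For all $z$, $r$ and $x'$, we have $|F_{x'}((z-r)/\gamma)-F_x(z)|\le C(1+|D|)\psi_x(z)$.*

*(c) If $bH/2\le V(x)-z\le bH$, then $F_x(z)\le K'\psi_x(z)$.*

*Proof.* (a) Take $\theta$ from (P3). On $|\xi|\le\xi_0$, the integrand of (2) divided by $\sigma\psi_x(z)$ is
$$e^{\Lambda_x(w)-\Lambda_x(\theta)-i\xi z}\,u(\rho w).$$
Replace it by $e^{-\Lambda_x''(\theta)\xi^2/2}u(\rho\theta)$. Both exponents have real part at most $-\sigma^2\xi^2/4$, so the integral changes by at most
$$C\int(m^2H|\xi|^3+m|\xi|)e^{-\sigma^2\xi^2/4}\,d\xi\le K'/H.$$
The new integral is at least $1/(C\sigma)$, since $u(\rho\theta)\ge1$ and $\sigma\xi_0\ge1$. For $H\ge H_0$, both $K'\sigma/H$ and $\beta^4\sigma$ are smaller than any prescribed absolute constant. With (3), this proves (a).

(b) By Lemma A.2, (2) and (3), for all $y$ and $|\theta|\le\xi_0$,
$$f_x^1(y)\le C\varphi_x(\theta,y).\tag{4}$$
Let $Z'=r+\gamma Z(x')$ and
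$$g(y)=\mathbb P(Z(x)+U\le y)-\mathbb P(Z'+U\le y).$$
This function is continuous and compactly supported, and $\int g(y)e^{wy}dy=(N(w)-M_x(w))u(w)/w$.

We invert along $\operatorname{Re}w=\theta$. For $|\xi|\le\xi_0$, (1) gives $|N-M_x|/|w|\le C(1+|D|)|M_x(w)|$. For $|\xi|>\xi_0$, Lemma A.2 at $\gamma w$ gives $|N(w)|\le\beta^5N(\theta)\le2\beta^5M_x(\theta)$, and $1/|w|\le1/\xi_0$. Hence
$$|g(y)|\le C(1+|D|)\varphi_x(\theta,y).$$

Finally, $F_x(z)$ lies between $\mathbb P(Z(x)+U\le z-1)$ and $\mathbb P(Z(x)+U\le z+1)$, and the same holds for $Z'$. Therefore
$$|\mathbb P(Z'\le z)-F_x(z)|\le|g(z-1)|+|g(z+1)|+\int_{z-1}^{z+1}f_x^1.$$
Apply (4) and minimize over $\theta$.

(c) By (P3), the minimizer satisfies $\theta\le-b/(Cm)$. Then (4) gives $F_x(z)\le\int_{-\infty}^{z+1}f_x^1\le C\psi_x(z)/|\theta|$. ∎

### A.3 Estimates at all scales and in the tails

For $d>0$, define
$$\mu_x(z,d)=\min\{\mathbb P(z-d<Z(x)<z),\ \mathbb P(z<Z(x)<z+d)\}.$$

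**Lemma A.4.** *If $z$ is in the window of $x$ and $0<d\le m$, then $\mu_x(z,d)\ge d\min(1,d)^{\eta_0}\psi_x(z)/C$.*

*Proof.* Put $f=f^\beta$. Use (2) with $\theta=0$, the bound $|u(i\xi)-1|\le\xi^2$, and Lemma A.2. Uniformly in $x$ and $y$,
$$|f_x^\rho(y)-f_x(y)|\le C\beta^2+C\beta^5/\rho\le C\beta^2\qquad\text{for }\beta^3\le\rho\le\beta.\tag{5}$$
Choose $k$ with $\lambda=\gamma^k\in[\beta^2,2\beta^2]$, and define the positive linear operator
$$(\mathcal Lg)_x(y)=\lambda^{-1}\,\mathbb E_x\,g_{x_k}\big((y-S_k)/\lambda\big).$$
The Markov property gives $\mathcal Lf^\rho=f^{\lambda\rho}$. We claim that $h=(f-\beta)_+$ is almost a subsolution:
$$\mathcal Lh\ge(1-8H\beta)h.\tag{6}$$

Let $\chi$ be the indicator of $[-1,H+1]$. This interval contains the support of $f$, so $h\ge f-\beta\chi$. If $(y-S_k)/\lambda\in[-1,H+1]$, then $|Z(x)-y|\le\rho_*/2$, where $\rho_*=2\lambda(H+1)\in[\beta^3,\beta]$. Thus, by (5),
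$$(\mathcal L\chi)_x(y)\le\lambda^{-1}\mathbb P(|Z(x)-y|\le\rho_*/2)\le2\lambda^{-1}\rho_*f_x^{\rho_*}(y)\le8H(f_x(y)+C\beta^2).$$
Since $\lambda\beta\in[\beta^3,\beta]$, a second use of (5) gives
$$\mathcal Lh\ge f-C\beta^2-8H\beta(f+C\beta^2)\ge(1-8H\beta)(f-\beta).$$
Also $\mathcal Lh\ge0$, which proves (6).

Now let $\rho\le\beta$, and write $\rho=\lambda^j\rho'$ with $\rho'\in(\lambda\beta,\beta]$. By (5), $f^{\rho'}\ge h$. Hence
$$f^\rho=\mathcal L^jf^{\rho'}\ge(1-8H\beta)^jh.$$
We have $j\le\log(1/\rho)/\log(1/\lambda)$ and $\log(1/\lambda)\ge\kappa H/5$. Therefore
$$(1-8H\beta)^j\ge e^{-16H\beta j}\ge\rho^{80\beta/\kappa}\ge\rho^{\eta_0}.$$

If $|y-V(x)|\le2bH$, then Lemma A.3(a) and (P3) give $f_x(y)\ge\psi_x(y)/C\ge2\beta$. So $h_x(y)\ge f_x(y)/2$. Using Lemma A.3(a) directly for $\rho\ge\beta$, we conclude that for these $y$,
$$f_x^\rho(y)\ge\min(1,\rho)^{\eta_0}\psi_x(y)/C\qquad(0<\rho\le m).$$
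Finally, $\mathbb P(|Z(x)-y|<\rho)\ge\rho f_x^\rho(y)$. Take $\rho=d/2$ and $y=z\pm d/2$, and use (P1) with $m\xi_0\le1$. ∎

**Lemma A.5.** *Let $0<d\le1$. If $z<V(x)-bH$, then $\mu_x(z,d)\ge d^{1+\eta_0}\,\mathbb P(Z(x)\le z)/K'$. If $z>V(x)+bH$, the same holds with $\mathbb P(Z(x)\ge z)$.*

*Proof.* Replacing $r$ by $1-r$ preserves the assumptions, so it suffices to prove the first claim. Put $z_t=(z-S_t)/\gamma^t$ and $Y_t=z_t-V(x_t)$. Then $Y_{t+1}=(Y_t-D_t)/\gamma$, where $D_t$ is the value of $D$ on step $t$ and $|D_t|\le96m\le bH/2$.

Let $T$ be the first time that $Y_t\ge-bH$. If $T<\infty$, then $Y_T\in[-bH,-bH/2]$, because one step cannot jump over this interval.

The martingale $F_{x_t}(z_t)$ is the conditional probability of $\{Z(x)\le z\}$ given the first $t$ steps. It converges almost surely to the indicator of that event. On $\{T=\infty\}$, Chebyshev's inequality bounds it by $Cm/(b^2H)\le1/2$ for all $t$. So $\{Z(x)\le z,\ T=\infty\}$ is a null event, and Lemma A.3(c) gives
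$$F_x(z)=\mathbb E[F_{x_T}(z_T);T<\infty]\le K'\,\mathbb E[\psi_{x_T}(z_T);T<\infty].$$
On the other hand, an interval of length $d$ adjacent to $z$ corresponds at time $T$ to one of length $d\gamma^{-T}\ge d$ adjacent to $z_T$. By the strong Markov property and Lemma A.4,
$$\mu_x(z,d)\ge d^{1+\eta_0}\,\mathbb E[\psi_{x_T}(z_T);T<\infty]/C.\qquad∎$$

We now fix $K$ and $H_0$. Put $\eta_1=e^{-\kappa_1H/4}$. Choose $K\ge\max(12/\kappa,8/\kappa_1)$, large enough also for the comparison in Appendix A.5. Then enlarge $H_0$ so that $K\eta\le1/32$. Since $\eta_0,\eta_1\le\eta^2$, we have
$$\eta\ge\eta_0+2\eta_1.$$

This also justifies the claim $\zeta\le\eta$. Let $z=V(x)-bH$. Lemma A.4 shows that there is mass on both sides of $[z,z+1]$. By (P1) and (P4), this interval has mass at most $e^{1-\kappa_1H}\le\eta$.

### A.4 Proof of Theorem 3.4

Put $\epsilon=\sqrt{L/n}$ and $a=\sqrt m\,\epsilon\ge n^{-1/2}$. We may assume that $a^{1-\eta}$ is smaller than any prescribed absolute constant, since otherwise the claimed bound exceeds $H$. Let $\hat{\mathbb E}_x$ denote expectation for the empirical process started at $x$. Put $s(x)^2=1+\mathbb E_xD^2$, and note that $\mathbb E_xD=0$.

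**Step 1: concentration.** For a fixed function $g(r,x')$ with $|g|\le B$, Bernstein's inequality gives
$$|\hat{\mathbb E}_xg-\mathbb E_xg|\le C\big(\epsilon\sqrt{\mathbb E_xg^2}+B\epsilon^2\big)$$
with probability at least $1-2e^{-L}$. Averaging over $a'\sim\pi$ only reduces the variance and range of each summand.

Apply this at every $x$ to $D$, to $D^2$, and to $F_{x'}((z-r)/\gamma)-F_x(z)$ for each $z\in[0,H]\cap n^{-1}\mathbb Z$. These are at most $4|\mathcal X|nH$ functions, so all the bounds hold with probability at least $1-\delta$. We work on this event.

Let $\bar D(x)=\hat{\mathbb E}_xD$. Since $|D|\le96m$ and $m\epsilon^2\le1$, the first two bounds give
$$\bar D(x)^2\le C(\epsilon^2s(x)^2+1),\qquad s(x)^2\le2\hat{\mathbb E}_xD^2+Cm.\tag{7}$$
For the third, use Lemma A.3(b), monotonicity in $z$, and (P1). Outside $[0,H]$, the functions $\hat{\mathcal T}F$ and $F$ agree. We obtain, for all real $z$,
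$$F_x(z-1/n)-e_x(z)\le(\hat{\mathcal T}F)_x(z)\le F_x(z+1/n)+e_x(z),\tag{8}$$
where $e_x(z)=C(\epsilon s(x)+m\epsilon^2)\psi_x(z)$.

**Step 2: total variance over $m$ steps.** Let $A=\sum_{j<m}\hat{\mathbb E}_xs(x_j)^2$. The sum
$$\sum_{j<m}\gamma^jD_j=S_m+\gamma^mV(x_m)-V(x)$$
is at most $34m$ in absolute value. Under $\hat{\mathbb E}_x$, the variables $D_j-\bar D(x_j)$ are martingale differences. Their orthogonality, $\gamma^{2m}\ge1/2$ and Cauchy–Schwarz give
$$\sum_{j<m}\hat{\mathbb E}_xD_j^2\le Cm^2+Cm\sum_{j<m}\hat{\mathbb E}_x\bar D(x_j)^2.$$
By (7), $A\le Cm^2+Cm\epsilon^2A$. Since $m\epsilon^2=a^2$ is small, $A\le Cm^2$.

**Step 3: the $m$-step error.** The operator $\hat{\mathcal T}$ is linear and positive on families of functions. It fixes constants and maps $F(\cdot+y)$ to $(\hat{\mathcal T}F)(\cdot+\gamma y)$. By (P2), for $j<m$,
$$(\hat{\mathcal T}^je)_x(z)\le C\big(\epsilon\,\hat{\mathbb E}_xs(x_j)+m\epsilon^2\big)\psi_x(z).$$
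The sum over $j<m$ is at most $C(\epsilon\sqrt{mA}+m^2\epsilon^2)\psi_x(z)\le Cma\,\psi_x(z)$.

Now iterate (8) $m$ times. The accumulated shifts are at most $m/n\le1$, and change $\psi_x$ by at most a constant factor. Thus
$$(\hat{\mathcal T}^mF)_x(z)\le F_x(z')+Cma\,\psi_x(z'),\qquad z'=z+m/n,$$
and the corresponding lower bound holds with $z'=z-m/n$.

Put $d=Cma^{1-\eta_0}$ with $C$ sufficiently large. Our assumption on $a$ gives $m/n\le d\le m$. Also $\min(1,d)\ge a$, so $d\min(1,d)^{\eta_0}\ge Cma$. If $z'$ is in the window, Lemma A.4 therefore absorbs the error into a shift by $d$. Otherwise, (P4) bounds the error by $\alpha=Cma\,e^{-\kappa_1H}$. In both cases,
$$F_x(z-2d)-\alpha\le(\hat{\mathcal T}^mF)_x(z)\le F_x(z+2d)+\alpha.\tag{9}$$

**Step 4: the fixed point.** Iterate (9) $J=\lceil H\log n\rceil$ times. The shifts sum to at most $2d/(1-\gamma^m)\le4dH/m$, and the additive errors sum to $J\alpha$. The laws $\hat{\mathcal T}^{mJ}Z$ and $\hat Z$ are within $\gamma^{mJ}H\le H/n$ in $W_\infty$. Hence, with $\Delta=CHa^{1-\eta_0}$,
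$$F_x(z-\Delta)-J\alpha\le\hat F_x(z)\le F_x(z+\Delta)+J\alpha.\tag{10}$$

**Step 5: quantiles.** Let $\tau\in[\eta,1-\eta]$ and $q=F_x^{-1}(\tau)$. Then $\mathbb P(Z(x)<q)\le\tau\le F_x(q)$. By (P1),
$$\sigma\psi_x(q)\ge\eta\ge e^{-\kappa_1H/2},$$
so (P4) places $q$ in the window.

Put $d'=a^{1-\eta}$. Since $\eta\ge\eta_0+2\eta_1$, Lemma A.4 gives
$$\mu_x(q,d')\ge a^{1-2\eta_1}e^{-\kappa_1H/2}/(C\sigma).$$
On the other hand,
$$J\le H\log(en)\le H(en)^{\eta_1}/\eta_1\le eHa^{-2\eta_1}/\eta_1.$$
It follows that $J\alpha/\mu_x(q,d')\le Cm\sigma He^{-\kappa_1H/4}<1$. By (10),
$$\hat F_x(q+d'+\Delta)\ge F_x(q)+\mu_x(q,d')-J\alpha\ge\tau,$$
$$\hat F_x(q-d'-\Delta)\le\mathbb P(Z(x)<q)-\mu_x(q,d')+J\alpha<\tau.$$
Thus $|\hat F_x^{-1}(\tau)-q|\le d'+\Delta\le CHa^{1-\eta}$. ∎

### A.5 Proofs of Lemma 3.6 and Theorem 3.7

*Proof of Lemma 3.6.* Let $G=(\mathcal T_QF)_x$ and $g(r,x')=F_{x'}((z-r)/\gamma)$. Since $Q$ and $P$ are probability measures, every constant $y$ satisfies
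$$|G(z)-F_x(z)|\le\epsilon\,\mathbb E_x|g-y|.$$
We choose $y$ according to the position of $z$:

- In the window, take $y=F_x(z)$. Lemma A.3(b) gives the bound $Cm\epsilon\,\psi_x(z)$.
- Below the window, take $y=0$, which gives $\epsilon F_x(z)$.
- Above the window, take $y=1$, which gives at most $\epsilon\,\mathbb P(Z(x)\ge z)$.

Let $d=K\epsilon^{1-\eta}\le1$. Then $d^{1+\eta_0}\ge K\epsilon$. For $K$ large enough, Lemmas A.4 and A.5 show that $\mu_x(z,d)$ is at least the bound in each case. Hence $F_x(z-d)\le G(z)\le F_x(z+d)$ for all $z$, which is the claim. ∎

*Proof of Theorem 3.7.* (a) If $K\epsilon^{1-\eta}>1$, the claim is trivial. Otherwise, contraction gives
$$\max_xW_\infty(Z_Q(x),Z(x))\le H\max_xW_\infty\big((\mathcal T_QZ)(x),Z(x)\big),$$
and Lemma 3.6 applies.

(b) There are at most $|\mathcal S||\mathcal A|/p$ outcomes in total. For $\epsilon\le1$, the empirical frequency of an outcome at $x$ has relative error above $\epsilon$ with probability at most $2e^{-n(x)p\epsilon^2/3}$. So, with probability at least $1-\delta$, $\hat P$ is $\epsilon(x)$-close to $P$ at every $x$ with $\epsilon(x)\le1$. This event does not involve $\pi$.

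On this event, $W_\infty((\hat{\mathcal T}Z)(x),Z(x))\le c(x)$ for all $x\in\mathcal X$. This follows from Lemma 3.6 if $c(x)\le1$, and is trivial if $c(x)=H$. Thus one CDE update of $Z$ lies between $Z-2\max_yc(y)$ and $Z$ in stochastic order. The CDE operator preserves this order and multiplies constant shifts by $\gamma$. Iterating and passing to the fixed point proves the claim. ∎

### A.6 Proof of Theorem 5.1

We use Le Cam's two-point bound. Suppose two data laws are within total variation $1/2$ and the targets are at distance $\Delta$. Then any estimator has error at least $\Delta/2$ with probability at least $1/4$ under one of the laws. By Pinsker's inequality, a Kullback–Leibler (KL) divergence of at most $1/2$ suffices.

**(a)** Take states $\{0,1\}$, with reward equal to the current state. With probability $2/m$, the next state is drawn from Bernoulli$(q)$. Otherwise it is unchanged. We compare $q=1/2$ with $q=1/2+y$, where $y=\sqrt{m/n}/6$.

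Assumption 3.1 holds because $(1-2/m)^m\le1/4$. With $\ell=1/(1-\gamma(1-2/m))\in[m/3,m/2]$, we have
$$V(x)=qH+(x-q)\ell.$$
Each switching probability lies in $[2/(3m),4/(3m)]$, so $\mathbb E_xD^2\ge m/C$. Since $\operatorname{Var}Z(x)=\sum_t\gamma^{2t}\mathbb E_xD_t^2$, Assumption 3.2 holds with an absolute $v$.

The $\chi^2$ divergence of one sample is at most $8y^2/m$. So the KL divergence of the data is at most $16ny^2/m\le1/2$. The two means differ by $y(H-\ell)\ge Hy/2$.

The second kernel is $2y$-close to the first, and $(2y)^{-\eta}\le2$ because $n\le e^{1/\eta}$. By Theorem 3.7(a), the quantiles differ by at most $4KHy$ at every level. The levels outside $[\eta,1-\eta]$ therefore contribute at most $8K\eta Hy\le Hy/4$ to the difference of the means. So the quantiles differ by at least $Hy/4$ at some level in $[\eta,1-\eta]$.

**(b)** Take one state with rewards $0,\frac12,1$. Compare the probability vectors
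$$(\tfrac12,\ \tfrac12-p,\ p)\quad\text{and}\quad(\tfrac12,\ \tfrac12-p-py,\ p+py),\qquad y=\frac1{2\sqrt{np}}.$$
All probabilities are at least $p$. Both reward variances are at least $1/16$, so Assumption 3.2 holds with $v=1/32$. The KL divergence of the data is at most $2npy^2=1/2$.

Let $\phi_0,\phi_1$ be the two reward moment generating functions. For $\theta\ge0$,
$$\phi_1(\theta)-\phi_0(\theta)=py(e^\theta-e^{\theta/2})\ge0.$$
For $\theta\ge2\log(1/p)$, we have $\phi_0(\theta)\le2pe^\theta$ and $e^{\theta/2}\le e^\theta/5$. Hence $\log(\phi_1/\phi_0)\ge y/3$ there.

Take $\theta=4\log(1/p)$. At least $H/2$ indices $t$ satisfy $\gamma^t\ge1/2$. So the log moment generating functions of the two returns differ at $\theta$ by at least $Hy/6$. This difference is at most $\theta W_\infty$, which gives $W_\infty\ge Hy/(24\log(1/p))$.

**(c)** In the first instance, the reward is uniform on $\{\frac12,1\}$, so $Z\ge H/2$. In the second, this reward is replaced by $0$ with probability $1/(2n)$. Both reward variances are at least $1/32$, and the data laws are within total variation $1/2$.

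In the second instance, the first $\lceil2H\rceil$ rewards all vanish with probability $\tau$, and then $Z\le e^{-2}H$. So the $\tau$-quantiles differ by at least $H/3$. ∎

### A.7 Proof of Theorem 5.2

Let $F$ be the distribution function of $\nu_\gamma$. It is continuous and, because $\gamma>1/2$, strictly increasing on $[0,H]$. For an admissible $n$, put $y=1/(4\sqrt n)$, and let $G$ be the return distribution function for $q=1/2+y$.

The data laws for $q=1/2$ and $q=1/2+y$ have KL divergence at most $1/4$, and hence total variation below $1/2$. So some dataset makes the estimator succeed for both. Consequently,
$$|G^{-1}(\tau)-F^{-1}(\tau)|\le d:=8Ay\qquad(1/4\le\tau\le3/4).$$
Fix $z$ with $1/3<F(z)<2/3$. For large $n$, we may take $\tau=F(z-d)$, which gives $G(z)\ge F(z-d)$.

Biasing all rewards upward raises the return at least as much as biasing only the first. Hence
$$G(z)\le F(z)-y\,g(z),\qquad g(z)=F(z/\gamma)-F((z-1)/\gamma).$$
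Here $g(z)>0$, because $(z-1)/\gamma<z<z/\gamma$ for $0<z<H$. Combining the two bounds,
$$\frac{F(z)-F(z-d)}{d}\ge\frac{g(z)}{8A}$$
along a sequence $d\to0$. By Lebesgue's differentiation theorem, $F'>0$ almost everywhere on an interval, so $\nu_\gamma$ has a nonzero absolutely continuous part.

The Jessen–Wintner theorem [20] states that the law of a convergent sum of independent discrete random variables is purely discrete, purely singular continuous, or absolutely continuous. Therefore $\nu_\gamma$ is absolutely continuous. ∎
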